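# Fitting Large Weights in Hybrid Generative/Discriminative Models: A Nearly Log-Squared Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid classifier of Raina, Shen, Ng and McCallum trains naive Bayes on the whole sample and fits one weight per document region discriminatively. Its sample complexity bound is polylogarithmic in the document length $n$ but polynomial in the size of the weights, and naive Bayes itself has weights of order $n$. We prove a lower bound at this scale for every method of fitting the weights. On a random source with two regions, at every sample size from a large constant up to order $\log^2 n/(\log\log n)^9$, the best weights have expected error near $0$, while the weights chosen by any procedure have expected error at least about $1/2$. We also give upper bounds, for clipped log-loss and a binomially distributed sample size, using the recently proved Gotsman–Linial bound. In that setting, with a fixed number of regions, polylogarithmically many examples suffice to fit the weights. For estimating the loss of given weights, $O(\log^2 n)$ examples suffice and the exponent $2$ is optimal.

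## 1 Introduction

Generative classifiers can do well on small training sets, while discriminative classifiers tend to do better on large ones [14]. Raina et al. [17] combine the two. They estimate word probabilities generatively, and train only a few region weights $\theta$ discriminatively. The attraction is that a few weights should need only a few examples. For $R$ regions, documents of length $n$, a dictionary $\mathcal W$ and weights with $\|\theta\|_\infty\le\eta$, their sample complexity bound is

$$\mathrm{poly}(1/\delta,1/\epsilon,\log n,\log|\mathcal W|,R,\eta)^R. \tag{1}$$

The model divides each region's score by its length, so it contains naive Bayes only when $\eta$ is comparable to $n$. In that range (1) is polynomial in $n$. This paper asks how far the bound can be improved there. With two regions, the last layer is a linear classifier in the plane, and VC theory might suggest that a constant number of examples is enough.

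We show that it is not. A two-region hybrid can carry out the reconstruction step of a secret sharing scheme. The training documents hold one share too few, and the test document supplies the last one. The test scores of the two classes are then well separated, but the training set does not reveal which class is on which side. This can happen with nearly $\log^2 n$ examples, and it defeats every procedure that outputs weights for the trained model.

We also show that, for clipped log-loss and on average over nearby sample sizes, the dependence on $\eta$ can be reduced from polynomial to polylogarithmic. For estimating the loss at a fixed $\theta$, the step at the center of the analysis in [17], our upper and lower bounds then agree up to powers of $\log\log\eta$.

## 2 The Model

We use the normalized hybrid of [17]. A document $x$ has $n$ words from $\mathcal W$, divided into nonempty regions $x^1,\dots,x^R$ of lengths $n_1,\dots,n_R$. Its label is $y\in\{0,1\}$. In a training set $S$, let $m_y$ be the number of documents of class $y$, and let $C_{w,y}$ count the occurrences of word $w$ in them. Naive Bayes with Laplace smoothing gives the word and region scores

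$$\lambda^S(w)=\log\frac{C_{w,1}+1}{nm_1+|\mathcal W|}-\log\frac{C_{w,0}+1}{nm_0+|\mathcal W|},\qquad b_j^S(x)=\frac1{n_j}\sum_{i=1}^{n_j}\lambda^S(x_i^j). \tag{2}$$

With $b_0^S=1$ and $\theta\in\mathbb R^{R+1}$, the hybrid predicts

$$\hat P_\theta(Y=1|x)=\frac1{1+\exp(-\theta\cdot b^S(x))}.$$

Naive Bayes is the case $\theta_j=n_j$, with $\theta_0$ the estimated prior log-odds.

We measure performance by the clipped log-loss $\ell(t)=\min\{1,\log(1+e^{-t})\}$. For a training set $M$ of $m$ independent examples from a distribution $\mathcal D$, put

$$L^M(\theta)=E_{(x,y)\sim\mathcal D}\,\ell\big((2y-1)\,\theta\cdot b^M(x)\big).$$

The leave-one-out estimate $\hat L^M_{-1}(\theta)$ averages this loss over the training examples, scoring each with the model trained on the others.

Clipping is a departure from [17]. Without it, a document of probability $1/\eta$ can contribute a constant to the loss, so rare events alone obstruct estimation. The clipped loss is nonincreasing and 1-Lipschitz, and satisfies $|t\ell'(t)|\le1$. It is also at least the probability that the model assigns to the wrong label.

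Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 Theoretical Results

A *procedure* is any map, possibly randomized, from $M$ to weights $\hat\theta$. Neither its running time nor the size of its output is restricted. Our hard distribution $\mathcal D$ is random, and the procedure may know its law. Expectations include the draw of $\mathcal D$.

**Theorem 1 (Lower Bound)** *For every sufficiently large even $K$, there are $n$ and $\mathcal W$ with*

$$n\le|\mathcal W|\le\exp\big(C\sqrt K\log^{9/2}K\big),$$

*a vector $\theta^*$ with $\|\theta^*\|_\infty\le n/2$, and a random distribution $\mathcal D$ with the following properties. The classes are equally likely, each document has two regions of length $n/2$, and no document repeats a word. For every $1\le m\le K$:*

*(a) $E\min_{\|\theta\|_\infty\le n/2}L^M(\theta)\le C/K$.*

*(b) Every procedure has $E\,L^M(\hat\theta)\ge \frac12-C/K-2^{-m}$.*

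*(c) Every estimator $\hat L(M)$ has $E|\hat L(M)-L^M(\theta^*)|\ge\frac14-C/K-2^{-m}$.*

*The same statements hold for classification error in place of $L^M$.*

Suppose that document length, dictionary size and weight size may each be as large as $\eta$. Solving for $K$ shows that a distribution-free guarantee with small constant accuracy, for either fitting or estimation, requires

$$m=\Omega\left(\frac{\log^2\eta}{(\log\log\eta)^9}\right). \tag{3}$$

The sources satisfy the assumptions of [17], with $R=2$, $C_{max}=1$ and $\rho_{min}=1/2$.

One might try to escape the theorem by holding out some examples and never adding them to the word counts. The next result shows that holding out any fixed number of examples can fail just as badly.

**Theorem 2 (Holding Out)** *The source in Theorem 1 can be modified so that (a) and (b) hold at $m=K$, while for every $1\le m<K$,*

$$E\inf_{\theta\in\mathbb R^3}L^M(\theta)\ge\tfrac12-C/K-2^{-m}.$$

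The proofs are self-contained and appear in the Appendix.

## 4 Upper Bounds

We now ask how close (3) is to the truth. In this section the sample size $m$ is $\mathrm{Binomial}(2K,1/2)$, independently of the examples, so the bounds are averages over sizes near $K$. The lower bound (3) applies to this setting too, since Theorem 1 with $2K$ in place of $K$ covers all these sizes with one random source. We assume $K,n,\eta\ge3$, and make no assumption about word repetitions or class balance.

**Theorem 3 (Fixed Parameters)** *Let $m\sim\mathrm{Binomial}(2K,1/2)$. For every $\mathcal D$ and every fixed $\theta$ with $\|\theta\|_\infty\le\eta$,*

$$E\big(\hat L^M_{-1}(\theta)-L^M(\theta)\big)^2\le \frac{C\log(KR\eta\log n)}{\sqrt K},$$

*where the estimate is taken to be $0$ if $m=0$.*

For fixed $R$ and accuracy, and $\log n\le\eta$, it therefore suffices to have $K=O(\log^2\eta)$. By Theorem 1(c), no estimator improves the exponent.

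**Theorem 4 (Sample Complexity)** *Let $0<\epsilon\le1/2$ and $m\sim\mathrm{Binomial}(2K,1/2)$, where*

$$K\ge\big(R\log(\eta\log n)/\epsilon\big)^{CR}.$$

*There is a procedure, whose output need not satisfy $\|\hat\theta\|_\infty\le\eta$, such that for every $\mathcal D$,*

$$E\,L^M(\hat\theta)\le E\min_{\|\theta\|_\infty\le\eta}L^M(\theta)+\epsilon .$$

The bound has the shape of (1), with $\log\eta$ in place of $\eta$. The procedure differs from the leave-one-out fit of [17]. It fits weights on held-out examples, and then solves a linear program to carry them over to the model trained on all of $M$.

## 5 Discussion and Related Work

We have shown that, in a hybrid with large weights, the number of discriminative parameters does not by itself control how many examples they need. To our knowledge, Theorem 1 is the first lower bound for fitting these weights that applies to all procedures and grows with the document length.

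The closest lower bounds concern estimating a learner's error from its own training set. Gastpar et al. [8, 9] prove this impossible for certain learners of linear functions over finite fields, and for learners biased toward large, nearly orthogonal classes. Feldman et al. [7] give further examples, including selection of the largest of $2^m+1$ empirical means. The idea that a learner can be one example short of checking its own output is present in [8]. Here the learning rule is ordinary naive Bayes, and the obstruction applies to fitting three weights as well as to estimation. For estimation we also locate the sample size at which it ends, up to lower-order factors. Other lower bounds restrict the estimator, to black-box tests [12] or to cross-validation [13].

Threshold secret sharing goes back to Shamir [18] and Blakley. Our scheme uses the recursion of Benaloh and Leichter [3], with integer masks as in [6]. Interpolating counts on short windows at successive scales is an idea of Alman and Williams [1]. Bogdanov et al. [4] relate secret reconstruction to polynomial degree. What our argument needs is that $K$ randomly located shares can be combined in degree about $\sqrt K$, and that naive Bayes can evaluate the resulting polynomial. The square root is the source of the exponent $2$.

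The upper bounds use the asymptotic Gotsman–Linial conjecture [10], proved in the recent preprint [16]. They also use barycentric spanners [2] and an argument of Nisan and Szegedy [15].

Our sources are artificial, and a classifier outside the hybrid family could read the label from the document. The lower bound concerns the weights of this model. We leave open whether the upper bounds can be achieved at every fixed sample size, and whether exponent $2$ is attainable for fitting as well as for estimation.

## 6 Appendix

Lemmas 5 and 6 give a secret sharing scheme with low-degree reconstruction. Lemma 7 makes naive Bayes perform the reconstruction, and Theorems 1 and 2 follow. Lemma 8 goes in the other direction, approximating any naive Bayes score by a low-degree polynomial. It gives Theorem 3 and, with Lemmas 9 and 10, Theorem 4. Auxiliary notation from the lower bound is not carried over to the upper bounds.

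### 6.1 The lower bound

**Proof outline:**

- For each class $y$ and each $k\ge2$, share a random number $\sigma_{y,k}$ so that $k$ documents of that class are needed to recover it.
- Write the recovery as a polynomial of degree about $\sqrt K$.
- Divide each document's words between its two regions so that $b_1-b_2$ evaluates this polynomial.
- A test document of class $y$ then has score proportional to $\sigma_{y,m_y+1}$, which the training set does not reveal.

Take a complete binary tree of depth $h=\lceil3\log_2K\rceil$. Put $g=8(K+2)^{h+1}$ and $G_j=Kg^j$. For a node $v$ at depth $j$, a threshold $1\le k\le K+1$ and an integer $s$ with $|s|\le G_j$, define $\mathrm{Share}(v,k,s)$ as follows.

A leaf stores $s$ if $k=1$, and stores nothing otherwise. An internal node with children $v',v''$ treats every ordered split $k=k'+k''$ into nonnegative integers independently:

- If one part is zero, it passes $(k,s)$ to the other child.
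- Otherwise it draws a mask $\rho$ uniformly from $\{1,\dots,G_{j+1}/2\}$, and calls $\mathrm{Share}(v',k',\rho)$ and $\mathrm{Share}(v'',k'',s-\rho)$.

All new secrets have absolute value at most $G_{j+1}$. A stored share is indexed by the thresholds along its path. Running the scheme from the root once for each $k$ thus gives each leaf one share for each element of

$$I=\{(k_0,\dots,k_h):K+1\ge k_0\ge\dots\ge k_h=1\}.$$

For a set $U$ of at most $K+1$ leaves and $a\in U$, let $\iota_U(a)\in I$ list the numbers of elements of $U$ below the nodes on the path from the root to $a$.

**Lemma 5** *Run $\mathrm{Share}(\mathrm{root},k,s)$ with $|s|\le K$. If $|U|=k$, the shares at the leaves $a\in U$ with indices $\iota_U(a)$ sum to $s$. If $|U|<k$, the laws of all shares stored in $U$ under any two such secrets are within $1/K$ in total variation.*

**Proof:** For the first claim, follow at each node the split given by the counts of $U$. The secrets passed to the children sum to the secret of the parent.

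For the second, let $\delta_j$ be the largest such distance for a call at depth $j$ with fewer leaves of $U$ below it than its threshold, and with secrets bounded by $G_j$. Then $\delta_h=0$. In every split, some child has fewer leaves of $U$ than its threshold. If there is no mask, the split contributes at most $\delta_{j+1}$. The same holds if that child is $v''$, by using the same mask for both secrets. If it is $v'$, couple the masks so that $v''$ receives the same secret in both runs. This fails with probability at most $2G_j/(G_{j+1}/2)=4/g$. There are at most $K+2$ independent splits, so

$$\delta_j\le(K+2)(\delta_{j+1}+4/g).$$

Hence $\delta_0\le8(K+2)^h/g\le1/K$. □

For each class $y$, put $\sigma_{y,1}=0$ and draw $\sigma_{y,2},\dots,\sigma_{y,K+1}$ uniformly from $\{1,\dots,K\}$. Share $\sigma_{y,k}$ with threshold $k$, making all draws independently. Write $s_y(a,\iota)$ for the resulting shares.

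A *tag* is a tuple $(y,a)$ or $(y,a,\iota,s)$, where $a$ is a leaf, $\iota\in I$, and $s$ is an integer with $|s|\le G_h$. The set $\mathcal T$ of tags has $\log|\mathcal T|=O(\log^3K)$. The pair $(y,a)$ *holds* the $|I|+1$ tags $(y,a)$ and $(y,a,\iota,s_y(a,\iota))$, $\iota\in I$.

Put $\nu=\lceil4\sqrt{(K+1)\log K}\rceil$ and $D=4\nu h+1$. Call a set of leaves *balanced* if its counts below any two sibling nodes differ by at most $\nu$.

**Lemma 6** *For each $y$ there is a fixed polynomial $P_y$, in variables $\xi_\tau$ indexed by the tags of class $y$, whose degree is at most $D$ and whose absolute coefficients sum to at most $|\mathcal T|^{D+1}$, with the following property. If $U$ is balanced, $1\le|U|\le K+1$, and $\xi$ indicates the tags held by the pairs $(y,a)$ with $a\in U$, then $P_y(\xi)=\sigma_{y,|U|}$.*

**Proof:** Let $N_j(a)$ be the sum of $\xi_{(y,a')}$ over the leaves $a'$ below the depth-$j$ ancestor of $a$. Let $I'$ consist of the $\iota=(k_0,\dots,k_h)\in I$ with $|k_j-2k_{j+1}|\le\nu$ for all $j<h$. Define

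$$\varphi(t)=\prod_{i=1}^{2\nu}\Big(1-\frac{t^2}{i^2}\Big),\qquad P_y=\sum_a\sum_{\iota\in I'}\sum_s s\,\xi_{(y,a,\iota,s)}\prod_{j<h}\varphi\big(N_j(a)-k_j\big). \tag{4}$$

Only leaves $a\in U$ contribute. Balance gives $\iota_U(a)\in I'$, and for this index the product is $1$. For any other $\iota\in I'$, take the largest $j$ with $k_j\ne N_j(a)$. Then $j<h$ and $k_{j+1}=N_{j+1}(a)$, so $1\le|N_j(a)-k_j|\le2\nu$ and the product vanishes. Lemma 5 now gives the value of $P_y$.

Each product has $4\nu h$ affine factors. The absolute coefficients therefore sum to at most $|\mathcal T|G_h(2^h+K+2)^{4\nu h}\le|\mathcal T|^{D+1}$. □

**Lemma 7** *There are $\mathcal W$, $n$ and $\Gamma\ge K$, depending only on $K$, with $2K^2\le n\le|\mathcal W|\le\exp(C\sqrt K\log^{9/2}K)$, and documents $x(y,a)$ determined by $y$, $a$ and $s_y(a,\cdot)$, as follows. Each document has two regions of length $n/2$ and no repeated word. Let $M$ consist of at most $K$ examples $(x(y_i,a_i),y_i)$ with distinct leaves, and let $a$ be a further leaf. Then at $x(y,a)$:*

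1. *$b_1^M+b_2^M$ depends only on $M$.*
2. *If $a$ and the class-$y$ leaves of $M$ form a balanced set, then $f=n(b_1^M-b_2^M)/(4\Gamma)$ satisfies $|f-\sigma_{y,m_y+1}|\le1/4$.*

**Proof:** Put $\Gamma=2|\mathcal T|^D$ and $J=\Gamma(2^{D+4}|\mathcal T|^{D+1}+1)$. For each nonempty $T\subseteq\mathcal T$ of size at most $D+1$, the dictionary has $2J$ distinct words of *type* $T$. Thus

$$\log|\mathcal W|=O(D\log|\mathcal T|)=O(\sqrt K\log^{9/2}K).$$

The document $x(y,a)$ contains, once each, the words whose type includes a tag held by $(y,a)$. All pairs hold equally many tags, so all documents have the same length $n\ge2J$. Words of the same type have the same score, which we write $\lambda(T)$.

*Evaluating a monomial.* Let $\xi$ indicate the tags held in $M$. Let $A$ be a nonempty set of at most $D$ class-$y$ tags, lying at $k(A)$ distinct leaves other than $a$. We claim that

$$\sum_{T\subseteq A}(-1)^{|T|}\lambda\big(T\cup\{(y,a)\}\big)=(1-2y)\,\kappa_{k(A)}\prod_{\tau\in A}\xi_\tau, \tag{5}$$

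where

$$\kappa_k=-\sum_{j=0}^k(-1)^j\binom kj\log(1+j)=\int_0^\infty(1-e^{-t})^ke^{-t}\,\frac{dt}t .$$

The integral gives $\kappa_k\le\kappa_1<1$, and its part over $[1,2]$ gives $\kappa_k\ge2^{-k-4}$.

To prove (5), note that the denominators in (2) cancel in the alternating sum, and that these words do not occur in class $1-y$. Their count in class $y$ is the number of training documents holding a tag of $T$. If some tag of $A$ is held by no training document, the terms cancel in pairs. Otherwise $A$ splits into $k(A)$ groups, each held by exactly one training document. The signs of the nonempty subsets of a group sum to $-1$. So the left side of (5) is $(2y-1)\sum_j(-1)^j\binom{k(A)}j\log(1+j)$, as claimed.

*Forming the regions.* In $P_y$, set the variables at leaf $a$ to $1$ on the tags held by $(y,a)$ and to $0$ on the others. Reduce the result to multilinear form $\sum_Ap_A\prod_{\tau\in A}\xi_\tau$. Its constant term is $\sigma_{y,1}=0$, by Lemma 6 with $U=\{a\}$.

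For nonempty $A$, let $c_A$ be an integer nearest to $(1-2y)\Gamma p_A/\kappa_{k(A)}$. For sets $T$ of class-$y$ tags at leaves other than $a$, define

$$c\big(T\cup\{(y,a)\}\big)=(-1)^{|T|}\sum_{A\supseteq T,\ A\ne\emptyset}c_A,$$

and put $c=0$ on all other types. Then $|c(T)|\le\sum_A|c_A|\le J$ and $\sum_Tc(T)=0$. For each type $T$ in the document, place $J+c(T)$ of its words in the first region and $J-c(T)$ in the second. Both regions have length $n/2$.

*The scores.* We have $b_1-b_2=(4/n)\sum_Tc(T)\lambda(T)$. By (5), this sum equals $\Gamma\sum_Ap_A\prod_{\tau\in A}\xi_\tau$ up to rounding. There are at most $|\mathcal T|^D$ monomials, so the rounding error is at most $|\mathcal T|^D/2=\Gamma/4$. Lemma 6 gives claim 2.

Finally, $b_1+b_2=(4J/n)\sum_T\lambda(T)$, summed over the types that meet the tags held by $(y,a)$. No training document holds any of these tags. Any two such tag sets have the same size, so one is mapped to the other by a permutation of $\mathcal T$ that fixes every tag held in $M$. This permutation preserves $\lambda$, which gives claim 1. □

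**Proof of Theorem 1:** Given the shares, let $\mathcal D$ draw $y$ and $a$ independently and uniformly, and return $(x(y,a),y)$.

Call a training set and test example *good* if their leaves are all distinct and the set in Lemma 7(2) is balanced. A repeated leaf has probability $O(1/K)$. Given the number of sampled leaves below a node, the difference between its children's counts is a sum of at most $K+1$ fair signs. By Hoeffding's inequality, it exceeds $\nu$ in absolute value with probability at most $2K^{-8}$. There are fewer than $2K^3$ internal nodes, so the good event has probability $1-O(1/K)$.

Write $\sigma_y=\sigma_{y,m_y+1}$.

(a) With probability at least $1-1/K$, we have $\sigma_0\ne\sigma_1$. In that case choose $\theta$ so that

$$\theta\cdot b=\mathrm{sign}(\sigma_1-\sigma_0)\,K\Big(f-\frac{\sigma_0+\sigma_1}2\Big).$$

Then $\|\theta\|_\infty\le\max\{K^2,Kn/(4\Gamma)\}\le n/2$. On the good event, the test example is classified correctly with margin at least $K/4$.

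(b) Condition on the labels and leaves of $M$. Except with probability $2^{1-m}$, both classes occur, and we assume that they do. The training set contains class-$y$ shares from at most $m_y$ leaves, while $\sigma_y$ has threshold $m_y+1$. The runs of the scheme are independent. By Lemma 5, the law of $(M,\sigma_0,\sigma_1)$ is therefore within $2/K$ of the product of its marginals.

By Lemma 7(1), on the good event the predicted probability of class $1$ is $\pi(f)$, where $\pi:\mathbb R\to[0,1]$ is monotone and is determined by $M$ and $\hat\theta$. Let $\pi_-(s)$ and $\pi_+(s)$ be its minimum and maximum on $[s-\frac14,s+\frac14]$. The loss is at least $1-\pi_+(\sigma_1)$ if $y=1$, and at least $\pi_-(\sigma_0)$ if $y=0$. Under the product law, this lower bound has mean

$$\frac12-\frac1{2K}E\sum_{s=1}^K\big(\pi_+(s)-\pi_-(s)\big)\ge\frac12-\frac1{2K}, \tag{6}$$

because the intervals are disjoint and $\pi$ is monotone. Accounting for the exceptional events gives (b). For classification error, take $\pi$ to be the predicted label.

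(c) Define $\theta^*$ by $\theta^*\cdot b=K(f-(K+1)/2)$. Since $K$ is even, this score has absolute value at least $K/4$ on the good event. Hence $L^M(\theta^*)$, and likewise the classification error, is within $O(1/K)$ in mean of

$$Z=\tfrac12\big(1\{\sigma_1\le K/2\}+1\{\sigma_0>K/2\}\big).$$

Under the product law, $Z$ is independent of $M$ and takes each of the values $0$ and $1$ with probability $1/4$. Every estimate of $Z$ then has mean absolute error at least $1/4$. Accounting for the same exceptional events gives (c). □

**Proof of Theorem 2:** Give each document an independent uniform $u\in\{1,\dots,K\}$, which affects only the division of its words into regions. In (4), whenever $k_0\ge2$, replace the coefficient $s$ by $s+3Ku(k_0-1-K)/k_0$. Also add the linear term $3Ku\sum_{a'\ne a}\xi_{(1-y,a')}$. Identity (5) holds for these new monomials with the opposite sign. The constant term is still zero, so the construction of Lemma 7 applies after $J$ is multiplied by a fixed power of $K$.

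If both classes occur in $M$, then on the good event

$$|f-\sigma_y-3Ku(m-K)|\le1/4 .$$

At $m=K$ the new term vanishes, and the proofs of (a) and (b) apply. For $m<K$, the score $f$ lies in the interval $3Ku(m-K)+[0,K+1]$. These $K$ intervals are disjoint, and $u$ is independent of the label. Applying the argument for (6) to them shows that, given $M$ and $\mathcal D$, every $\theta$ has loss at least $\frac12-\frac1{2K}-P(\text{not good}\mid M)$. Take expectations. □

### 6.2 The upper bounds

We use two known results. Let $\xi$ be uniform on $\{0,1\}^N$, and let $\xi^{\oplus j}$ be $\xi$ with coordinate $j$ flipped. If $p$ is a real polynomial of degree at most $d$ and $\chi=1\{p\ge0\}$, then by [16],

$$\sum_{j=1}^NP\big(\chi(\xi)\ne\chi(\xi^{\oplus j})\big)\le8d\sqrt N. \tag{7}$$

Next, take a symmetric learning rule with loss in $[0,1]$. Let $\beta_m$ be the expected absolute change in its loss on a fresh example when one of its $m$ training examples is deleted. The mean squared error of the leave-one-out estimate is then at most

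$$1/m+6\beta_m \tag{8}$$

(see [5, Lemma 9] and [11, Theorem 2.5]).

Put $N=2K$. We generate the training set by drawing a pool of $N$ examples from $\mathcal D$ and keeping those selected by a uniform $\xi\in\{0,1\}^N$. Call the result $M(\xi)$.

**Lemma 8** *Fix the pool, a document $x$, a region $j$ and an integer $d\ge1$. There are a polynomial $p$ of degree at most $d$ and a coordinatewise nonincreasing function $\Delta$ such that*

$$|b_j^{M(\xi)}(x)-p(\xi)|\le\Delta(\xi)\ \text{ for all }\xi,\qquad E\Delta(\xi)\le4e^{-d/8}\big(2+\log(4Nn)\big).$$

**Proof:** By (2), the score is a linear combination of functions $\log(1+\sum_ic_i\xi_i)$ with $0\le c_i\le n$, and the absolute coefficients sum to at most $4$. Each such function equals

$$\int_0^\infty\Big(1-\prod_i(1-\alpha_i\xi_i)\Big)e^{-t}\,\frac{dt}t,\qquad\alpha_i=1-e^{-tc_i}.$$

Fix $t$ and put $\mu=\sum_i\alpha_i\le tNn$.

If $\mu\le d/4$, truncate the product at degree $d$. At every $\xi$, the error is at most

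$$\sum_{|A|>d}\prod_{i\in A}\alpha_i\le2^{-d}(e^{2\mu}-1)\le e^{-d/8}\min\{1,2\mu\}.$$

If $\mu>d/4$, replace the product by zero. The error is the product itself, which is nonincreasing in $\xi$ and has mean at most $e^{-\mu/2}\le e^{-d/8}$.

In both cases the error has a nonincreasing upper bound with mean at most $e^{-d/8}\min\{1,4tNn\}$. Integrating over $t$ proves the lemma. □

**Proof of Theorem 3:** Fix the pool and a test example $(x,y)$. By Lemma 8, $(2y-1)\theta\cdot b^{M(\xi)}(x)$ is within $1/K$ in mean of a polynomial $p$ of degree $d=O(\log(KR\eta\log n))$.

Write $\ell(p)=\int_0^11\{\ell(p)>t\}\,dt$. Since $\ell$ is monotone, (7) applies to each of these indicators. The expected absolute changes in the test loss under the $N$ flips therefore sum to at most $8d\sqrt N+4$. Deletions are among the flips, so $E[m\beta_m]\le8d\sqrt N+4$. We have $m\ge K/2$ except with probability $e^{-K/4}$, and (8) finishes the proof. □

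Theorem 4 needs more, because weights fitted to one training set may be unsuitable for a slightly larger one. We first show that the geometry of the score vectors is stable.

Assume the hypothesis of Theorem 4, and put $r=R+1$ and $\Lambda=3r\log(K\eta\log n)$. Give every example $z=(x,y)$ an independent *jitter* $\zeta$, uniform on $[-1/(\eta K),1/(\eta K)]^r$, and write

$$\Phi_S(z)=b^S(x)+\zeta .$$

Jitter does not affect training. For $|S|\le N$, the entries of $\Phi_S$ are at most $K\log n$ in absolute value.

Let $M^\circ$ be $M$ without its first $q$ examples. Call $S$ *intermediate* if $M^\circ\subseteq S\subseteq M$.

**Lemma 9** *There is an integer $d$ with $\Lambda\le d=O(\Lambda)$ such that the following holds for all $q\ge\Lambda$ and $1/K\le\gamma\le1/100$. Take $r$ fresh examples, and let $\det_S$ be the determinant of their vectors $\Phi_S$. Except with probability $O(q^2r\Lambda^2/(\gamma\sqrt K))$, we have $m\ge q$ and:*

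1. *On intermediate sets, each entry of these vectors is uniformly within $e^{-10\Lambda}$ of a polynomial of degree at most $d$ in the indicator vector of $S$.*
2. *$|\det_{M^\circ}|\ge e^{-\Lambda}$, and $|\det_S/\det_{M^\circ}-1|\le\gamma$ for all intermediate $S$.*

**Proof:** We may assume $4q\le N/2$, since otherwise the bound is trivial. List the pool in a uniformly random order. Except with probability $e^{-q/2}$, at least $q$ of its first $4q$ members are selected. Every intermediate set then lies in the subcube through $\xi$ on these $4q$ coordinates.

Choose $d$ so that $E\Delta\le e^{-11\Lambda}$ in Lemma 8. The indicator vector of $M^\circ$ is exchangeable and has weight $m-q$, so its law is within $O(q/\sqrt K)$ of uniform. Apply Markov's inequality to $\Delta$ at this vector, for each of the at most $r^2$ entries. Since $\Delta$ is nonincreasing, claim 1 follows.

In Gaussian elimination on the jittered matrix, each pivot is a diagonal jitter plus a quantity independent of that jitter. It is therefore below $1/(\eta K^2)$ in absolute value with probability at most $1/K$. So $|\det_M|$ and $|\det_{M^\circ}|$ lie in $[e^{-\Lambda},e^\Lambda]$, except with probability $2r/K$.

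Next, for any fixed polynomial $p$ of degree at most $rd$, we claim that

$$P\big(|p(\xi)|\le1\text{ and }|p|>2\text{ somewhere on the subcube}\big)=O(q^2rd/\sqrt K). \tag{9}$$

Let $F_j$ be the average of $p^{4q}$ over the first $j$ coordinates in the random order. It has degree at most $4qrd$. If $i$ is the next coordinate, then $F_{j+1}(\xi)=(F_j(\xi)+F_j(\xi^{\oplus i}))/2$. Thus $F_j(\xi)\le1<F_{j+1}(\xi)$ implies that flipping $i$ changes $1\{F_j\le1\}$. By (7), this has probability $O(qrd/\sqrt K)$. Sum over $j<4q$. If $|p(\xi)|\le1$ and none of these events occurs, then $F_{4q}(\xi)\le1$. Hence $p^{4q}\le2^{4q}$ throughout the subcube, which proves (9).

Let $Q$ be the determinant of the polynomial approximations. It has degree at most $rd$, and does not depend on $\xi$ or on the order. Apply (9) to $p=10(Q-t)/(\gamma t)$, where $t$ takes both signs and $|t|$ runs through a geometric grid of ratio $1+\gamma/10$ covering $[e^{-\Lambda-1},e^{\Lambda+1}]$. There are $O(\Lambda/\gamma)$ such values.

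Outside the exceptional events, one of them has $|p(\xi)|\le1$, so $|Q-t|\le\gamma|t|/5$ on the subcube. By claim 1, $|\det_S-t|\le\gamma|t|/4$ for all intermediate $S$. This gives claim 2. □

Fix a reference training set $S_0$ and a vector $\theta\ne0$. Define

$$V_S(z)=\frac{\Phi_S(z)}{|\theta\cdot\Phi_{S_0}(z)|},\qquad s(z)=\theta\cdot V_{S_0}(z)\in\{-1,1\}.$$

We use these only when the jitter of $z$ is independent of $\theta$, so the denominator is almost surely nonzero. The *frame* of a set $B$ of examples is a choice of $z_1,\dots,z_r\in B$ maximizing $|\det(V_{S_0}(z_1),\dots,V_{S_0}(z_r))|$. Say that $B$ *covers* $z$ if adding $z$ to $B$ does not increase this maximum.

**Lemma 10** *If the examples in $B\cup\{z\}$ are i.i.d. given $(S_0,\theta)$, then $B$ fails to cover $z$ with probability at most $r/(|B|+1)$. Suppose that $B$ covers $z$, and that the determinant bounds of Lemma 9(2) hold at $S$ and at $S_0$ for all $r$-subsets of $B\cup\{z\}$. Then for every $\theta'$,*

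$$|\theta'\cdot V_S(z)-s(z)|\le2r\max_k|\theta'\cdot V_S(z_k)-s(z_k)|+5r\gamma .$$

**Proof:** An example not covered by the others belongs to every maximizing subset. There are at most $r$ such examples, and exchangeability gives the first claim.

Write $V_S(z)=\sum_kc_k(S)V_S(z_k)$. By Cramer's rule, $c_k(S)$ is a ratio of determinants. Covering gives $|c_k(S_0)|\le1$, and the determinant bounds give $|c_k(S)-c_k(S_0)|\le5\gamma$. Since $s(z)=\sum_kc_k(S_0)s(z_k)$, the inequality follows. □

**Proof of Theorem 4:** It suffices to prove the bound with $O(\epsilon)$ in place of $\epsilon$. With $d$ from Lemma 9, set

$$\gamma=\frac\epsilon{100r^2},\qquad J=4r^2d^2,\qquad h=\lceil rJ/\epsilon^2\rceil,\qquad q=(J+1)h .$$

Divide the first $q$ examples into blocks $B_0,\dots,B_J$ of size $h$. For $u\in\{0,1\}^J$, let $M_u$ consist of $M^\circ$, $B_0$ and the blocks $B_j$ with $u_j=1$. Thus $M_{\mathbf 1}=M$. The procedure has three steps.

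1. Choose $\theta^\circ\ne0$ minimizing, to within $\epsilon$, the empirical loss on $B_0$ with features $\Phi_{M^\circ}$. Put $\bar\theta=\theta^\circ/\|\theta^\circ\|_\infty$, and define frames using $(S_0,\theta)=(M^\circ,\bar\theta)$.
2. Find a polynomial map $u\mapsto\theta(u)$ of degree at most $(r-1)d$, with $\|\theta(u)\|_\infty\le e^{3\Lambda}$ for all $u$, such that
$$|\theta(u)\cdot V_{M_u}(z')-s(z')|\le10r\gamma \tag{10}$$
whenever $j\ge1$, $u_j=0$ and $z'$ is in the frame of $B_j$. This is a linear program.
3. Put $\theta^+=\|\theta^\circ\|_\infty\theta(\mathbf 1)$. Draw a fresh jitter $\zeta$, and output $\theta^+$ with $\theta^+\cdot\zeta$ added to its intercept.

If $m<q$ or the program is infeasible, output $0$. The expected loss of the output in step 3 equals the expected loss of $\theta^+$ with jittered features.

*Stability.* For the analysis, draw a test example $z$ and a set $G$ of $\lceil rq/\epsilon\rceil$ further examples. Apply Lemma 9 to $M$ and every $r$-subset of $G\cup\{z\}$.

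For each $j\ge1$, also apply it to $M\setminus B_j$, with $q-h$ in place of $q$, and every $r$-subset of $B_j\cup G\cup\{z\}$. These examples are fresh for $M\setminus B_j$, and the law of its size is within $O(h/\sqrt K)$ of the required binomial.

The total failure probability is at most $(r\Lambda/\epsilon)^{O(r)}/\sqrt K$. This is at most $\epsilon$ when the constant in the theorem is large enough. As the loss is bounded, we may discard events of probability $O(\epsilon)$.

*The held-out fit is good.* Let $\theta^\dagger$ minimize $L^M$ over $\|\theta\|_\infty\le\eta$. Jitter changes its loss by at most $r/K$. If $\theta^\dagger=0$, it has the same loss on $M^\circ$.

Otherwise, for this paragraph only, define frames using $(M,\theta^\dagger)$. Solve $\theta'\cdot V_{M^\circ}(z_k)=s(z_k)$ on the frame of $G$. The solution does not depend on $z$. By Lemma 10, except with probability $O(\epsilon)$, the score $\theta'\cdot\Phi_{M^\circ}(z)$ is within a factor $1\pm5r\gamma$ of $\theta^\dagger\cdot\Phi_M(z)$. Since $|t\ell'(t)|\le1$, the two losses differ by $O(\epsilon)$.

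The loss is a mixture of indicators of halfspaces in the vector $(2y-1)\Phi_{M^\circ}$. By the VC bound, its expected uniform deviation on $B_0$ is $O(\sqrt{r/h})=O(\epsilon)$. So the expected jittered loss of $\theta^\circ$ on $M^\circ$ is at most $E\,L^M(\theta^\dagger)+O(\epsilon)$.

*The program is feasible.* Return to the frames of step 1. Except with probability $O(\epsilon)$, the following hold:

- $G$ covers every example of $B_1,\dots,B_J$.
- Each of these blocks covers $z$.
- $|\bar\theta\cdot\Phi_{M^\circ}|\ge1/(\eta K^2)$ at $z$ and at every example of these blocks.

The first two follow from Lemma 10, and the third from the jitter.

Let $A_u$ and $A^\circ$ be the matrices whose rows are the vectors $\Phi_{M_u}$ and $\Phi_{M^\circ}$ on the frame of $G$. Consider

$$\theta'(u)=\frac{\mathrm{adj}(A_u)\,A^\circ\bar\theta}{\det A^\circ}.$$

We have $\|\theta'(u)\|_\infty\le e^{2\Lambda}$ and $A_u\theta'(u)=(\det A_u/\det A^\circ)A^\circ\bar\theta$. So on the frame of $G$, the left side of (10) for $\theta'(u)$ is at most $\gamma$. By Lemma 10, it is at most $7r\gamma$ on $B_j$ whenever $u_j=0$.

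Now replace $A_u$ by its polynomial approximation from Lemma 9(1). This gives a polynomial map of degree at most $(r-1)d$. It changes $\theta'(u)$ by at most $e^{-7\Lambda}$, and the left side of (10) by at most $\gamma$. The program is therefore feasible.

*Every solution works.* Let $\theta(u)$ be any solution, and put $H(u)=\theta(u)\cdot V_{M_u}(z)-s(z)$. If $u\ne\mathbf 1$, choose $j$ with $u_j=0$. Lemma 10 for $B_j$ gives

$$|H(u)|\le20r^2\gamma+5r\gamma\le\epsilon/4 .$$

By Lemma 9(1) and the bound on $\|\theta(u)\|_\infty$, the function $H$ is uniformly within $\gamma$ of a polynomial of degree at most $rd$.

Following [15], average this polynomial over the points with $t$ zero coordinates. The result is a univariate polynomial $\psi(t)$ of degree at most $rd$, with $|\psi(t)|\le\epsilon/4+\gamma$ for $t=1,\dots,J$. Let $\Psi=\max_{[0,J]}|\psi|$. Markov's derivative inequality gives $|\psi'|\le2(rd)^2\Psi/J=\Psi/2$ on $[0,J]$. Every point of this interval is within distance $1$ of $\{1,\dots,J\}$, so $\Psi\le\epsilon/4+\gamma+\Psi/2$. Hence

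$$|H(\mathbf 1)|\le|\psi(0)|+\gamma\le\epsilon/2+3\gamma\le\epsilon .$$

Thus $\theta^+\cdot\Phi_M(z)$ is within a factor $1\pm\epsilon$ of $\theta^\circ\cdot\Phi_{M^\circ}(z)$, and the two losses differ by $O(\epsilon)$. Together with the bound on the held-out fit, this proves the theorem. □
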